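# EXACT BANDWIDTH CONDITIONS FOR RECURSIVE KERNEL ESTIMATORS OF DISTRIBUTION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recursive kernel estimator of Isogai and Hirose without assuming any smoothness of the distribution function. Let the kernel be a probability density with mean zero and finite variance, and let the nonrandom bandwidths $h_n$ decrease to zero. We show that the estimator eventually has smaller mean square error than the empirical distribution function, for every distribution and at almost every point of positive density, if and only if $H_n=h_1+\dots+h_n\to\infty$ and $(nh_n)^2=O(H_n)$. Exact conditions are also found for the order of the bias and for asymptotic normality. They extend to smoother classes with higher order kernels and, for convergence in measure, to non-monotone bandwidths. For non-monotone bandwidths and a bounded symmetric kernel with compact support, we give the best possible growth condition of the same type for asymptotic normality almost everywhere.

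## 1. Introduction

Suppose that observations $X_1,X_2,\dots$ are drawn independently from an unknown cumulative distribution function (cdf) $F$. We allow $F$ to have atoms and a singular part, and we write $f$ for its derivative, which exists almost everywhere (a.e.).

Kernel estimators of $F$ go back at least to Nadaraya [14]. For smooth $F$, Azzalini [1], Reiss [15] and Falk [8] showed that they improve on the empirical distribution function in the second term of the mean square error. Among later works, Giné and Nickl [9] treated adaptive estimation in the supremum norm, Chacón and Rodríguez-Casal [4] universal consistency, and Chacón et al. [3] the mean integrated square error.

Isogai and Hirose [12] introduced a recursive estimator $F_n$, in which $X_j$ is smoothed with its own bandwidth $h_j$. Assuming that a derivative $f^{(r)}$ is integrable or bounded, they expanded the bias and the mean square error and gave sufficient conditions for asymptotic normality. Their expansion has a remainder $o(n^{-1})$, so it cannot show that $F_n$ improves on the empirical distribution function. Slaoui [17] obtained second order expansions for a larger class of recursive estimators, assuming a differentiable density and regularly varying bandwidths. He studied large and moderate deviations in [18].

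In this paper we ask which bandwidth sequences work for *all* distributions, and we give conditions that are necessary as well as sufficient. To describe them, let the kernel be a probability density function (pdf) with mean zero and finite variance. Let $h_n$ decrease to zero and put $H_n=\sum_{j\le n}h_j$. We prove that the expansion

$$E|F_n(x)-F(x)|^2=\frac{F(x)(1-F(x))}{n}-\{\psi f(x)+o(1)\}\frac{H_n}{n^2}\tag{1.1}$$

holds for every cdf $F$ at almost every $x$ if and only if

$$H_n\to\infty\quad\text{and}\quad (nh_n)^2=O(H_n).\tag{1.2}$$

Here $\psi>0$ depends only on the kernel. If (1.2) fails, then for some continuous density $F_n(x)$ is worse than the empirical distribution function infinitely often, on a set of positive measure where $f>0$.

Condition (1.2) allows the gain in (1.1) to have order $(\log n/n)^2$. The non-recursive estimator with the same kernel and nonrandom bandwidths tending to zero cannot guarantee more than $O(n^{-2})$ for all $F$. In this sense recursion is an advantage, whereas for smooth density estimation it is known to lose efficiency (Hall and Patil [11], Mokkadem et al. [13]). The reason is that the biases produced by different bandwidths cancel, in the manner of a singular integral.

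Our tools for this cancellation are adapted from harmonic analysis. Lemma 3.2 follows Calderón and Zygmund [2] and Duoandikoetxea and Rubio de Francia [7]. Lemma 5.2 is an almost everywhere variant of a theorem of Grafakos et al. [10]. The counterexample in Lemma 3.3 uses the classical gliding hump method. The bandwidth criteria themselves appear to be new. They concern almost every $x$, or convergence in measure in $x$, and are not uniform in $x$ or $F$.

Section 2 fixes the notation, including classes of smoother distributions that are treated at the same time. Section 3 determines the order of the bias. Section 4 deals with the mean square error and compares the recursive and non-recursive estimators. Section 5 is devoted to asymptotic normality.

## 2. Recursive kernel estimators

Let $k$ be a real Borel function with $M_0=\int|k|<\infty$ and $\int k=1$. Put $K(y)=\int_{-\infty}^yk(u)\,du$ and $\hat k(t)=\int e^{-itu}k(u)\,du$. Throughout, $\{h_n\}$ is a nonrandom positive sequence tending to zero, and $h^*=\max_jh_j$. The estimator of [12] is

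$$F_n(x)=\frac1n\sum_{j=1}^nK\Big(\frac{x-X_j}{h_j}\Big)=\Big(1-\frac1n\Big)F_{n-1}(x)+\frac1nK\Big(\frac{x-X_n}{h_n}\Big).$$

Its bias is $S_n(x)/n$, where

$$S_n(x)=\sum_{j=1}^nb(x,h_j),\qquad b(x,h)=\int k(u)\{F(x-hu)-F(x)\}\,du .$$

Fix an integer $m\ge1$. Let $\mathcal F_m$ be the class of cdfs whose $m$th distributional derivative $\nu$ is a finite signed measure. Thus **$\mathcal F_1$ consists of all cdfs**, and the assumption of [12] that $f^{(r)}$ is integrable implies $F\in\mathcal F_{r+1}$.

As in [12], $\mathcal K_m$ is the class of kernels with $\int|u^mk(u)|\,du<\infty$ and $\int u^ik(u)\,du=0$ for $1\le i<m$. Set

$$\mu_m=\frac1{m!}\int u^mk(u)\,du,\qquad \psi=\int K(y)(1-K(y))\,dy .$$

Let $\mathcal K_m^0$ consist of those $k\in\mathcal K_m$ with $\mu_m=0$ and $\int|u|^{m+\gamma}|k(u)|\,du<\infty$ for some $\gamma\in(0,1]$.

The bandwidths enter through

$$H_n=\sum_{j=1}^nh_j,\qquad W_n=\max_{\delta>0}\ \delta^m\,\#\{j\le n:h_j\ge\delta\}.$$

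Thus $W_n$ is the weak $\ell^1$ norm of $(h_1^m,\dots,h_n^m)$. It never exceeds the sum $\sum_{j\le n}h_j^m$, which is the kind of quantity used in [12]. For every $\delta>0$,

$$\sum_{j\le n,\ \delta<h_j\le2\delta}h_j^m\le2^mW_n.\tag{2.1}$$

If $m=1$, the bandwidths exceeding $1/n$ lie in $O(\log n)$ such ranges, so

$$H_n\le1+CW_n\log n\qquad(n\ge2).\tag{2.2}$$

For the necessity parts we need the following.

CONDITION A. At least one of (i) and (ii) holds:

(i) $\{h_n\}$ is *almost decreasing*, that is, there is $A\ge1$ with $h_j\le Ah_i$ whenever $i\le j$;

(ii) $\operatorname{Re}\hat k(t)\le1$ for all $t$.

REMARK 2.1. (i) Nonincreasing sequences and regularly varying sequences of negative index are almost decreasing. For almost decreasing bandwidths,

$$A^{-m}\max_{j\le n}jh_j^m\le W_n\le\max_{j\le n}jh_j^m .$$

Hence, for nondecreasing $c_n>0$, the relation $W_n=O(c_n)$ is then equivalent to $nh_n^m=O(c_n)$.

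(ii) A pdf with mean zero and finite variance belongs to $\mathcal K_1^0$, satisfies Condition A(ii), and has $\psi>0$. For general $m$, the kernel with $\hat k(t)=\exp(-t^{2m})$ belongs to $\mathcal K_m^0$ and has the other two properties, since $\psi=(2\pi)^{-1}\int t^{-2}(1-|\hat k(t)|^2)\,dt$ by [3, Lemma 1].

We write $\zeta_h(y)=h^{-1}\zeta(y/h)$ for the dilations of a function $\zeta$, and $\|\nu\|$ for total variation. The letter $C$ denotes constants that may change from line to line. Convergence *in measure* means convergence in Lebesgue measure on every bounded interval. Equivalently, every subsequence has a further subsequence that converges a.e. to the same limit.

## 3. Bias of the estimators

In this section we find the exact order of the bias over $\mathcal F_m$.

Call $x$ a *Lebesgue point* of $\nu$ if there is a number $\nu'(x)$ such that the measure $|\nu(ds)-\nu'(x)\,ds|$ gives mass $o(\rho)$ to $[x-\rho,x+\rho]$ as $\rho\to0$. Almost every $x$ is such a point (Rudin [16, Chapter 7]). For $k\in\mathcal K_m$ define

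$$\varphi(y)=\begin{cases}-\dfrac1{(m-1)!}\displaystyle\int_y^\infty(y-u)^{m-1}k(u)\,du,&y\ge0,\\[3mm]\dfrac1{(m-1)!}\displaystyle\int_{-\infty}^y(y-u)^{m-1}k(u)\,du,&y<0.\end{cases}$$

LEMMA 3.1. *Let $k\in\mathcal K_m$ and $F\in\mathcal F_m$. Then $b(x,h)=h^m\varphi_h*\nu(x)$ for all $x$ and $h$. At every Lebesgue point $x$ of $\nu$,*

$$b(x,h)=h^m\{(-1)^m\mu_m\nu'(x)+o(1)\}\quad\text{as }h\to0.$$

PROOF. Expand $F(x-hu)$ about $x$ to degree $m-1$, taking $F^{(m-1)}$ right continuous. For $u<0$, the remainder is the integral of $(x-hu-s)^{m-1}/(m-1)!$ with respect to $\nu(ds)$ over $(x,x-hu]$. For $u>0$, it is minus the integral over $(x-hu,x]$. Integrate against $k(u)\,du$. The terms of degrees $1,\dots,m-1$ vanish, and Fubini's theorem gives the first assertion. It also gives $\int\varphi=(-1)^m\mu_m$.

Now let $\zeta$ be any Borel function with

$$|\zeta(y)|\le C\int_{|u|\ge|y|}|u|^{m-1}|k(u)|\,du,\tag{3.1}$$

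as is the case for $\varphi$. Let $\rho\,q(\rho)$ be the mass appearing in the definition of a Lebesgue point. Then $q$ is bounded and $q(0+)=0$. By Fubini's theorem and dominated convergence,

$$\Big|\zeta_h*\nu(x)-\nu'(x)\int\zeta\Big|\le C\int|u|^m|k(u)|\,q(h|u|)\,du\to0.\tag{3.2}$$

Taking $\zeta=\varphi$ proves the lemma. □

In the rest of this section $k\in\mathcal K_m^0$. Put $\omega(u)=\min(u^\gamma,u^{-\gamma})$, and note that $\sum_{l\in\mathbb Z}\omega(2^{-l}u)\le C$ for all $u>0$.

On each half line, $\varphi$ is absolutely continuous with an integrable derivative, so $\varphi$ has bounded variation. Also $\int\varphi=0$, and $\int|y|^\gamma|\varphi(y)|\,dy<\infty$ by (3.1). These three facts give, for $a>0$,

$$|\hat\varphi(t)|\le C\omega(|t|),\qquad\int_{|y|\ge a}|\varphi|\le Ca^{-\gamma},\qquad\int|\varphi(y-a)-\varphi(y)|\,dy\le Ca.\tag{3.3}$$

The next lemma expresses the cancellation between bandwidths.

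LEMMA 3.2. *Let $k\in\mathcal K_m^0$ and $B\ge1$. For each $l\ge1$, let $\Theta_l$ be a finite sum of terms $w\varphi_h$ with $w\ge0$ and $B^{-1}\le2^lh\le B$, the weights $w$ adding up to at most $B$. Then $\sum_l\Theta_l*\nu(x)$ converges a.e. for every finite signed measure $\nu$.*

PROOF. Suppose first that $\nu$ has a density $g\in L^2$. By (3.3), $|\hat\Theta_l(t)|\le C\omega(2^{-l}|t|)$. Hence $\hat G=\hat g\sum_l\hat\Theta_l$ defines a function $G\in L^2$. Let $P_qG(x)$ be the average of $G$ over $[x-2^{-q},x+2^{-q}]$. The Fourier transform of $\sum_{l\le q}\Theta_l*g-P_qG$ is $d_q\hat g$, where

$$d_q(t)=\Big(1-\frac{\sin u}u\Big)\sum_{l\le q}\hat\Theta_l(t)-\frac{\sin u}u\sum_{l>q}\hat\Theta_l(t),\qquad u=2^{-q}|t|.$$

For $u\le1$ the two terms are $O(u^2)$ and $O(u^\gamma)$. For $u>1$ they are $O(u^{-\gamma})$ and $O(u^{-1})$. Thus $\sum_q|d_q|^2\le C$, and Plancherel's theorem yields

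$$\sum_q\Big\|\sum_{l\le q}\Theta_l*g-P_qG\Big\|_2^2<\infty .$$

Since $P_qG\to G$ a.e., the series converges a.e.

For general $\nu$, fix $\tau>0$ and let $I$ range over the maximal half-open dyadic intervals with $|\nu|(I)>\tau|I|$. These intervals are disjoint, $\sum|I|\le\|\nu\|/\tau$, and $|\nu|(I)\le2\tau|I|$. If $\Omega$ is their union, then $|\nu|(J\setminus\Omega)\le\tau|J|$ for every dyadic interval $J$. Therefore, off $\Omega$, $\nu$ has a density bounded by $\tau$. Spreading the mass $\nu(I)$ uniformly over each $I$, we obtain

$$\nu(ds)=g(s)\,ds+\sum_I\nu_I(ds),\tag{3.4}$$

where $g\in L^1\cap L^\infty$, $\nu_I$ is carried by $I$, $\nu_I(I)=0$, and $\sum\|\nu_I\|\le2\|\nu\|$.

Let $z_I$ be the center of $I$, and $I^*$ the concentric interval of triple length. We claim that

$$\int_{\mathbb R\setminus I^*}|\varphi_h*\nu_I|\le C\|\nu_I\|\min\{(h/|I|)^\gamma,\ |I|/h\}.$$

The first bound follows from the second inequality in (3.3). The other follows from the third, after replacing $\varphi_h(x-s)$ by $\varphi_h(x-s)-\varphi_h(x-z_I)$. Summing over $l$ and $I$ shows that $\sum_l\sum_I|\Theta_l*\nu_I|$ is integrable off $\bigcup I^*$.

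Since $g\in L^2$, the series converges a.e. off a set of measure at most $3\|\nu\|/\tau$. Let $\tau\to\infty$. □

The following lemma supplies counterexamples. We state it for arrays so that it also covers non-recursive estimators.

LEMMA 3.3. *Let $k\in\mathcal K_m^0$. For $n$ in an infinite set of positive integers, let $h_{n1},\dots,h_{nn},V_n,c_n>0$ and $t_n\ge1$ satisfy*

$$\sum_{j=1}^nh_{nj}^{m+\gamma}=o(V_n),\qquad\Big|\sum_{j=1}^n(1-\hat k(t_nh_{nj}))\Big|\ge t_n^mV_n,\qquad V_n/c_n\to\infty.\tag{3.5}$$

*Then there are a sequence $n_i\to\infty$ in this set and a cdf $F$ with a compactly supported density $f\in C^{m-1}$, positive on $[0,1]$, such that*

$$c_{n_i}^{-1}\Big|\sum_{j=1}^{n_i}b(x,h_{n_ij})\Big|\to\infty\quad\text{for a.e. }x\in[0,1].$$

PROOF. For bounded $G$ put

$$T_nG(x)=\sum_{j=1}^n\int k(u)\{G(x-h_{nj}u)-G(x)\}\,du .$$

Then $\|T_nG\|_\infty\le2M_0n\|G\|_\infty$. If $G$ is fixed and has bounded derivatives of all orders, Taylor's formula gives

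$$\|T_nG\|_\infty\le C_G\sum_jh_{nj}^{m+\gamma}=o(V_n).\tag{3.6}$$

Take a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1,2]$ and to $0$ off $[-2,3]$. Set $G_n(x)=t_n^{-m}\chi(x)\cos t_nx$. The derivatives of $G_n$ up to order $m$ are bounded by a constant $B$ independent of $n$.

For $x\in[0,1]$, replacing $\chi$ by $1$ changes $T_nG_n(x)$ by at most $\sum_j\int_{|u|>1/h_{nj}}|k|=o(V_n)$. After this replacement the value is the real part of $t_n^{-m}e^{it_nx}\sum_j(\hat k(t_nh_{nj})-1)$. Hence there are real numbers $\alpha_n$ such that

$$|T_nG_n(x)|\ge V_n\{|\cos(t_nx+\alpha_n)|-o(1)\}\quad\text{uniformly on }[0,1].\tag{3.7}$$

Let $G_0$ be a cdf whose density is smooth, compactly supported, and at least $1/10$ on $[-2,3]$. We choose $\varepsilon_1,n_1,\varepsilon_2,n_2,\dots$ in this order. Put

$$\varepsilon_i=2^{-i}\min\{(20B)^{-1},\,c_{n_1}/n_1,\dots,c_{n_{i-1}}/n_{i-1}\}.$$

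By (3.5)–(3.7), we can take $n_i>n_{i-1}$ so large that $\varepsilon_iV_{n_i}\ge i^3c_{n_i}$ and, on $[0,1]$,

$$\Big|T_{n_i}\Big(G_0+\sum_{p\le i}\varepsilon_pG_{n_p}\Big)(x)\Big|\ge\varepsilon_iV_{n_i}\{|\cos(t_{n_i}x+\alpha_{n_i})|-i^{-2}\}.$$

The series $F=G_0+\sum_p\varepsilon_pG_{n_p}$ converges uniformly together with $m$ derivatives. Its sum equals $G_0$ off $[-2,3]$ and has derivative at least $1/20$ on $[-2,3]$. So $F$ is a cdf of the required kind.

The terms with $p>i$ contribute at most $2M_0c_{n_i}$ to $|T_{n_i}F|$. The set of $x\in[0,1]$ with $|\cos(t_{n_i}x+\alpha_{n_i})|<2i^{-2}$ has measure $O(i^{-2})$. By the Borel–Cantelli lemma, for a.e. $x\in[0,1]$ we have $|T_{n_i}F(x)|\ge(i-2M_0)c_{n_i}$ for all large $i$. □

We can now characterize the order of the bias.

THEOREM 3.1. *Let $k\in\mathcal K_m^0$, and let $\{c_n\}$ be positive, nondecreasing and unbounded.*

*(i) If $W_n=O(c_n)$, then $S_n/c_n\to0$ in measure for every $F\in\mathcal F_m$. If $\{h_n\}$ is also almost decreasing, the convergence holds a.e.*

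*(ii) Suppose that Condition A holds and $W_n/c_n$ is unbounded. Then there are $n_i\to\infty$ and $F\in\mathcal F_m$, with a continuous density positive on $[0,1]$, such that $|S_{n_i}|/c_{n_i}\to\infty$ a.e. on $[0,1]$.*

PROOF. (i) First let $\{h_n\}$ be almost decreasing. Put $N_0=0$, $S_0=0$, and $N_l=\max\{j:h_j>2^{-l}h^*\}$ for $l\ge1$. Then $h_j>2^{-l}h^*/A$ for $j\le N_l$, and $h_j\le2^{1-l}h^*$ for $j>N_{l-1}$. Consequently, for $N_{l-1}<n\le N_l$,

$$\sum_{N_{l-1}<j\le n}h_j^m\le n(2^{1-l}h^*)^m\le(2A)^mW_n\le Cc_n.\tag{3.8}$$

Thus Lemma 3.2 applies to

$$\Theta_l=c_{N_l}^{-1}\sum_{N_{l-1}<j\le N_l}h_j^m\varphi_{h_j}.$$

It shows that $\sum_l(S_{N_l}-S_{N_{l-1}})/c_{N_l}$ converges a.e. By Kronecker's lemma, $S_{N_l}=o(c_{N_l})$ a.e. For $N_{l-1}<n\le N_l$, (3.8) and Lemma 3.1 give

$$|S_n(x)-S_{N_{l-1}}(x)|\le Cc_n\sup_{h\le2^{1-l}h^*}h^{-m}|b(x,h)|=o(c_n)\quad\text{a.e.}$$

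Hence $S_n=o(c_n)$ a.e.

Next let $\{h_n\}$ be arbitrary, and let a subsequence of the integers be given. Put $l_0=0$. Given $l_{i-1}$, choose $n_i>n_{i-1}$ in the subsequence so that

$$\#\{j:h_j>2^{-l_{i-1}}h^*\}\le c_{n_i}/i .$$

Then choose $l_i>l_{i-1}$ so that $h_j>2^{-l_i}h^*$ for all $j\le n_i$. For $l_{i-1}<l\le l_i$, let $\Theta_l$ be the sum of $c_{n_i}^{-1}h_j^m\varphi_{h_j}$ over those $j\le n_i$ with $2^{-l}h^*<h_j\le2^{1-l}h^*$. By (2.1), Lemma 3.2 applies. Since $|b|\le M_0$,

$$\frac{S_{n_i}}{c_{n_i}}=\sum_{l_{i-1}<l\le l_i}\Theta_l*\nu+O(1/i)\to0\quad\text{a.e.}$$

This proves convergence in measure.

(ii) Here $W_n\uparrow\infty$. For each $\delta>0$, the bandwidths above $\delta$ are finite in number. By (2.1), the others contribute at most $C\delta^\gamma W_n$ to $\sum_{j\le n}h_j^{m+\gamma}$. So this sum is $o(W_n)$.

Restrict $n$ to a subsequence on which $W_n/c_n\to\infty$, and let $\delta_n$ attain the maximum defining $W_n$. Replacing $n$ by the last $j\le n$ with $h_j\ge\delta_n$ leaves $W_n$ unchanged and does not increase $c_n$. We may therefore assume $h_n\ge\delta_n$.

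Choose $u_0\ge h^*$ with $|\hat k(u)|\le1/2$ for $u\ge u_0$. Put $t_n=Au_0/\delta_n$, with $A=1$ under Condition A(ii). Then $\operatorname{Re}(1-\hat k(t_nh_j))\ge1/2$ whenever $h_j\ge\delta_n$. For the other $j\le n$ this real part is nonnegative. Under A(ii) that is assumed, and under A(i) it follows from $h_j\ge\delta_n/A$. Therefore

$$\Big|\sum_{j\le n}(1-\hat k(t_nh_j))\Big|\ge\frac{W_n}{2\delta_n^m}=t_n^mV_n,\qquad V_n=\frac{W_n}{2(Au_0)^m}.$$

Apply Lemma 3.3 with $h_{nj}=h_j$. □

## 4. Asymptotic expansions of the mean square error

In this section we decide when $F_n$ improves on the empirical distribution function, whose mean square error is $F(x)(1-F(x))/n$. Put

$$\Delta_n(x)=n^2\Big\{E|F_n(x)-F(x)|^2-\frac{F(x)(1-F(x))}n\Big\}.$$

With $v(x,h)=\operatorname{Var}K((x-X_1)/h)-F(x)(1-F(x))$, independence gives

$$\Delta_n(x)=\sum_{j=1}^nv(x,h_j)+S_n(x)^2.\tag{4.1}$$

Let $L(y)=K(y)-1\{y\ge0\}$, which is the function $\varphi$ for $m=1$. Note that $\mathcal K_m^0\subset\mathcal K_1^0$.

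LEMMA 4.1. *Let $k\in\mathcal K_1^0$. For every cdf $F$ and a.e. $x$,*

$$v(x,h)=-\{\psi f(x)+o(1)\}h\quad\text{as }h\to0.$$

PROOF. With $\zeta=K(1-K)$ we have

$$v(x,h)=(1-2F(x))\,b(x,h)-b(x,h)^2-E\zeta((x-X_1)/h).\tag{4.2}$$

By Lemma 3.1 with $m=1$, the first two terms are $o(h)$ a.e. Since $|\zeta|\le C|L|$, (3.2) shows that the expectation is $h\{\psi f(x)+o(1)\}$ a.e. □

THEOREM 4.1. *Let $k\in\mathcal K_m^0$ and $\psi>0$, and assume Condition A. The following are equivalent.*

*(a) $H_n\to\infty$ and $W_n^2=O(H_n)$.*

*(b) For every $F\in\mathcal F_m$, $\Delta_n/H_n\to-\psi f$ in measure.*

*(c) For every $F\in\mathcal F_m$, the indicator of $\{f>0,\ \Delta_n>0\}$ tends to zero in measure.*

*If $\{h_n\}$ is almost decreasing, they are also equivalent to each of the following.*

*(a′) $H_n\to\infty$ and $(nh_n^m)^2=O(H_n)$.*

*(b′) For every $F\in\mathcal F_m$, the expansion (1.1) holds for a.e. $x$.*

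*(c′) For every $F\in\mathcal F_m$ and a.e. $x$ with $f(x)>0$, we have $\Delta_n(x)<0$ for all large $n$.*

PROOF. If $H_n\to\infty$, then (4.1), Lemma 4.1 and Toeplitz's lemma give

$$\Delta_n/H_n=-\psi f+S_n^2/H_n+o(1)\quad\text{a.e.}\tag{4.3}$$

Theorem 3.1(i) with $c_n=H_n^{1/2}$ now shows that (a) implies (b), and implies (b′) for almost decreasing bandwidths. Remark 2.1 gives the equivalence of (a) and (a′) in that case. The implications (b)⇒(c) and (b′)⇒(c′)⇒(c) are immediate. It remains to show that (c) fails when (a) fails.

If $H_n\to\infty$ and $W_n^2/H_n$ is unbounded, take $F$ from Theorem 3.1(ii). By (4.3), $\Delta_{n_i}/H_{n_i}\to\infty$ a.e. on $[0,1]$, where $f>0$. So (c) fails.

Suppose instead that $H=\sum_jh_j<\infty$. Let $F$ be the cdf of $N(0,\varepsilon^2)$ and fix $x\ne0$. We have $|L(y)|\le C/|y|$ and $f(s)\le1/|s|$ for all $\varepsilon$. Splitting according to whether $|X_1|<|x|/2$, we find that $E|L((x-X_1)/h)|\le Ch/|x|$. Since $b(x,h)=EL((x-X_1)/h)$, (4.2) gives

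$$|b(x,h)|+|v(x,h)|\le Ch/|x|\quad\text{uniformly in }\varepsilon.$$

By (4.1), $\Delta_n(x)$ therefore has a limit $\Delta^\varepsilon(x)$.

As $\varepsilon\to0$, we have $v(x,h)\to0$ and $b(x,h)\to L(x/h)$. Dominated convergence gives

$$\Delta^\varepsilon(x)\to\Lambda(x)^2,\qquad\Lambda(x)=\sum_{j=1}^\infty L(x/h_j).$$

The identity $K(1-K)(y)=-\operatorname{sgn}(y)L(y)-L(y)^2$, valid for $y\ne0$, yields

$$-\int\operatorname{sgn}(x)\Lambda(x)\,dx=H\Big(\psi+\int L^2\Big)>0.$$

Thus $\Lambda\ne0$ on a set of positive measure. Hence, for some $\varepsilon\in\{1,1/2,1/3,\dots\}$, we have $\Delta^\varepsilon>0$ on a set of positive measure. Again (c) fails. □

REMARK 4.1. (i) For $h_n=n^{-\alpha}$, condition (a′) reads $1/(2m-1)\le\alpha\le1$. For $m=1$ and $h_n=n^{-1}\log^\beta(n+1)$, it reads $-1\le\beta\le1$.

(ii) For $m=1$ and $H_n\to\infty$, adding the absolute values of the individual biases gives only $S_n=o(H_n)$. The expansion requires $S_n=o(H_n^{1/2})$, and this is what the cancellation provides.

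The case $m=1$ gives the largest gain that $F_n$ can guarantee for all distributions.

COROLLARY 4.1. *Let $k\in\mathcal K_1^0$ be a pdf. If $h_n=cn^{-1}\log(n+1)$ with $c>0$, then for every cdf $F$ and a.e. $x$,*

$$E|F_n(x)-F(x)|^2=\frac{F(x)(1-F(x))}n-\Big\{\frac{c\psi}2f(x)+o(1)\Big\}\Big(\frac{\log n}n\Big)^2.$$

*Conversely, every bandwidth sequence for which (c) holds with $m=1$, monotone or not, satisfies $H_n=O(\log^2n)$.*

PROOF. The given sequence decreases and has $H_n\sim(c/2)\log^2n$, so (a′) holds. For the converse, (a) and (2.2) give $H_n\le1+CH_n^{1/2}\log n$. □

We close this section with the non-recursive estimator

$$\tilde F_n(x)=\frac1n\sum_{j=1}^nK\Big(\frac{x-X_j}{a_n}\Big),$$

where $a_n\to0$ is a nonrandom positive sequence. Define $\tilde\Delta_n$ as $\Delta_n$, with $\tilde F_n$ in place of $F_n$.

PROPOSITION 4.1. *Let $k\in\mathcal K_1^0$. If $na_n$ is bounded, then $\tilde\Delta_n(x)=O(1)$ for every cdf $F$ and a.e. $x$. Otherwise there is a cdf with a continuous density, positive on $[0,1]$, for which $\limsup_n\tilde\Delta_n(x)=+\infty$ a.e. on $[0,1]$.*

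PROOF. We have $\tilde\Delta_n(x)=nv(x,a_n)+n^2b(x,a_n)^2$. The first assertion follows from Lemmas 3.1 and 4.1.

If $na_n\to\infty$ along a subsequence, choose $u_0>0$ with $|\hat k(u_0)|\le1/2$. Apply Lemma 3.3 with

$$m=1,\quad h_{nj}=a_n,\quad t_n=u_0/a_n,\quad V_n=na_n/(2u_0),\quad c_n=(na_n)^{1/2}.$$

Along a further subsequence, $n^2b(x,a_n)^2/(na_n)\to\infty$ a.e. on $[0,1]$, while $nv(x,a_n)=O(na_n)$ a.e. □

Thus, with the same kernel, a non-recursive estimator either gains at most $O(n^{-2})$ or is infinitely often worse than the empirical distribution function for some continuous density. The estimator of Corollary 4.1 has neither defect.

## 5. Asymptotic normality of the estimators

In this section we study the relation

$$n^{1/2}(F_n(x)-F(x))\to N(0,F(x)(1-F(x)))\quad\text{in law}\tag{5.1}$$

on the set $U_F=\{x:0<F(x)<1\}$. Let $D_n(x)$ be the Kolmogorov distance between the law of the left-hand side and this normal law.

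LEMMA 5.1. *Let $x\in U_F$ be a continuity point of $F$. Along any subsequence, $D_n(x)\to0$ if and only if $n^{-1/2}S_n(x)\to0$.*

PROOF. The variable $n^{1/2}(F_n(x)-EF_n(x))$ differs from $n^{-1/2}\sum_{j\le n}(1\{X_j\le x\}-F(x))$ by a centered variable. The variance of the difference is at most $n^{-1}\sum_{j\le n}EL^2((x-X_1)/h_j)$, which tends to zero by dominated convergence. So $n^{1/2}(F_n(x)-EF_n(x))$ has the normal limit in (5.1). The left-hand side of (5.1) is its translate by $n^{-1/2}S_n(x)$. □

THEOREM 5.1. *(i) Let $k\in\mathcal K_m$ with $\mu_m\ne0$. Then (5.1) holds a.e. on $U_F$ for every $F\in\mathcal F_m$ if and only if $\sum_{j\le n}h_j^m=o(n^{1/2})$. In that case it holds at every Lebesgue point of $\nu$ in $U_F$.*

*(ii) Let $k\in\mathcal K_m^0$ and assume Condition A. Then $D_n\to0$ in measure on $U_F$ for every $F\in\mathcal F_m$ if and only if $W_n=O(n^{1/2})$.*

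*(iii) Let $k\in\mathcal K_m^0$ and let $\{h_n\}$ be almost decreasing. Then (5.1) holds a.e. on $U_F$ for every $F\in\mathcal F_m$ if and only if $h_n=O(n^{-1/(2m)})$.*

PROOF. We use Lemma 5.1 throughout. At a Lebesgue point of $\nu$, $F$ is continuous and $S_n(x)=O(\sum_{j\le n}h_j^m)$ by Lemma 3.1. This proves sufficiency in (i). For necessity we may assume $\sum h_j^m=\infty$. If $F$ is the standard normal cdf, Lemma 3.1 gives

$$S_n(x)\sim(-1)^m\mu_mF^{(m)}(x)\sum_{j\le n}h_j^m$$

outside the finite set of zeros of $F^{(m)}$, and (i) follows. Parts (ii) and (iii) follow from Theorem 3.1 with $c_n=n^{1/2}$ and Remark 2.1. □

REMARK 5.1. The sufficiency in (i) does not use $\mu_m\ne0$. If $f^{(r)}$ is integrable, then $f^{(r-1)}$ is integrable and continuous, so $F\in\mathcal F_r$ and every $x$ is a Lebesgue point. Hence Theorem 5.1 of [12] is recovered.

Without monotonicity, convergence in measure in (ii) cannot be replaced by convergence a.e. We now determine the loss for the class of all distributions. From here on, $m=1$ and $k$ is a bounded symmetric pdf supported in $[-1,1]$.

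Call $\Theta$ *admissible* if it is a finite sum of terms $w\varphi_h$ with $w\ge0$, such that the weights of the terms with $\delta<h\le2\delta$ add up to at most $1$ for every $\delta>0$. The function $\varphi=L$ is odd away from $0$, supported in $[-1,1]$, and Lipschitz on each open half line. Together with (3.3), this gives

$$|\hat\Theta|\le C,\qquad|\Theta(y)-\Theta(y')|\le C|y-y'|/y^2\quad\text{for }|y-y'|\le|y|/2,\tag{5.2}$$

uniformly over admissible $\Theta$.

The proof of the next lemma combines Haar coefficient estimates of the kind used by Coifman et al. [6] with the martingale inequality of Chang et al. [5].

LEMMA 5.2. *If $\Theta_1,\Theta_2,\dots$ are admissible and $\nu$ is a finite signed measure, then $\Theta_i*\nu(x)=o((\log i)^{1/2})$ a.e.*

PROOF. Use the decomposition (3.4). By (5.2), for $x\notin I^*$,

$$\sup_i|\Theta_i*\nu_I(x)|\le C\|\nu_I\|\,|I|\,|x-z_I|^{-2}.$$

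The sum of these bounds is integrable off $\bigcup I^*$. As $\tau$ is arbitrary, it suffices to treat a density $g\in L^2$.

Let $I,J$ now range over all dyadic intervals, and let $\{\eta_I\}$ be the orthonormal Haar basis. For admissible $\Theta$, put $u=\Theta*\eta_J$. Then $\int u=0$. By (5.2), $\|u\|_2\le C$ and $|u(x)|\le C|J|^{3/2}|x-z_J|^{-2}$ off $J^*$. Hence

$$\int_{|x-z_J|\ge d}|u|\le\frac{C|J|^{3/2}}{|J|+d}\qquad(d\ge0).$$

Let $|I|=2^s|J|$ with $s\ge0$, and let $d$ be the distance from $z_J$ to the nearest of the endpoints and the midpoint of $I$. The function $\eta_I$ is constant on $(z_J-d,z_J+d)$, and $\int u=0$. So $|\langle u,\eta_I\rangle|$ is at most $2|I|^{-1/2}$ times the last integral. When $d\ge2|I|$, we use the pointwise bound on $u$ instead. In both cases,

$$|\langle\Theta*\eta_J,\eta_I\rangle|\le\Gamma(I,J):=\frac{C2^{-s/2}}{(1+d/|J|)(1+d/|I|)}.$$

Since $\Theta$ is odd, the bound holds for $|I|<|J|$ with $\Gamma(I,J)=\Gamma(J,I)$.

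For fixed $s\ge0$, the sums of $\Gamma(I,J)$ over $I$ are at most $C2^{-s/2}$. The sums over $J$ are at most

$$C2^{-s/2}\sum_{p\ge0}(1+p)^{-1}(1+2^{-s}p)^{-1}\le C(s+1)2^{-s/2}.$$

By Schur's test and summation over $s$, the matrix $\Gamma$ is bounded on $\ell^2$. Therefore, for all $i$,

$$|\langle\Theta_i*g,\eta_I\rangle|\le\beta_I:=\sum_J\Gamma(I,J)|\langle g,\eta_J\rangle|,\qquad\sum_I\beta_I^2<\infty .$$

For $p\ge0$, put $R_p(x)=\sum_{I\ni x,\,|I|\le2^{-p}}\beta_I^2/|I|$. Since $R_0$ is integrable, $R_p\downarrow0$ a.e. Fix $p$ and $\varepsilon>0$. Let $Y_i$ be the part of the Haar series of $\Theta_i*g$ with $|I|\le2^{-p}$. The remaining part is an average of $\Theta_i*g$ over an interval of length $2^{-p}$, so it is bounded by $C2^{p/2}\|g\|_2$.

On a dyadic interval $U$ of length one, $Y_i$ is the limit of a dyadic martingale. Its increments are conditionally symmetric and have the predictable bounds $\beta_I|I|^{-1/2}$. The inequality $\cosh y\le e^{y^2/2}$ and Fatou's lemma give $\int_U\exp(tY_i-t^2R_p/2)\le1$ for all real $t$. Thus

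$$\{x\in U:\ R_p\le\varepsilon^2,\ |Y_i|>2\varepsilon(\log i)^{1/2}\}$$

has measure at most $2i^{-2}$. By the Borel–Cantelli lemma, $\limsup_i|\Theta_i*g|/(\log i)^{1/2}\le2\varepsilon$ a.e. on $\{R_p\le\varepsilon^2\}$. Let $p\to\infty$ and then $\varepsilon\to0$. □

THEOREM 5.2. *Let $m=1$, and let $k$ be a bounded symmetric pdf supported in $[-1,1]$.*

*(i) If $W_n=O((n/\log\log n)^{1/2})$, then (5.1) holds a.e. on $U_F$ for every cdf $F$.*

*(ii) For every positive sequence $\lambda_n\to\infty$, there are bandwidths with $W_n=O(\lambda_n(n/\log\log n)^{1/2})$ and a cdf with an everywhere positive density for which (5.1) fails on a set of positive measure.*

PROOF. (i) Let $n_1=16$. Let $n_{i+1}$ be the least $n>n_i$ such that $n\ge2n_i$ or $H_n-H_{n_i}\ge n_i^{1/2}$. By (2.2), $H_n=O(n^{1/2}\log n)$. So the interval $[2^p,2^{p+1})$ contains $O(p)$ of the $n_i$, and $\log i=O(\log\log n_i)$.

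By (2.1), the functions $\Theta_i=(2W_{n_i})^{-1}\sum_{j\le n_i}h_j\varphi_{h_j}$ are admissible. Lemma 5.2 gives

$$S_{n_i}=o(W_{n_i}(\log i)^{1/2})=o(n_i^{1/2})\quad\text{a.e.}$$

For $n_i\le n<n_{i+1}$, Lemma 3.1 gives

$$|S_n(x)-S_{n_i}(x)|\le n_i^{1/2}\sup_{j>n_i}|b(x,h_j)|/h_j=o(n^{1/2})\quad\text{a.e.}$$

Now apply Lemma 5.1.

(ii) For each integer $Q\ge5$ put

$$\rho_Q=\min\big\{Q^{1/2},\ \inf\{\lambda_n:\log_2n\ge2^Q\}\big\},$$

so that $\rho_Q\uparrow\infty$. List the subsets of $\{Q+1,\dots,2Q\}$ as $E_p$, $2^Q\le p<2^{Q+1}$, and put $r_p=\lfloor2^{p/2}\rho_QQ^{-1/2}\rfloor$ for these $p$.

Among the indices $2^p<j\le2^{p+1}$, assign the bandwidth $2^{-q}$ to exactly $r_p2^q$ indices, for each $q\in E_p$. There is room for this, because $2^{p/2+2Q+1}\le2^p$. For all other $j\ge1$ put $h_j=2^{-j}$. Then $h_j\to0$. Since $Q=\lfloor\log_2p\rfloor$,

$$W_n\le1+2\sum_{2^p<n}r_p=O(\lambda_n(n/\log\log n)^{1/2}).$$

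If $F$ has a density $f$, Lemma 3.1 gives

$$S_{2^{p+1}}(x)-S_{2^p}(x)=r_p\sum_{q\in E_p}\varphi_{2^{-q}}*f(x)+O(1)\quad\text{a.e.}$$

Suppose that (5.1) holds a.e. for every positive density. Then the left-hand side is $o(2^{p/2})$ a.e. For each $x$ and $Q$, one of the sets $E_p$ selects the positive terms $\varphi_{2^{-q}}*f(x)$, and one selects the negative terms. Therefore

$$\rho_QQ^{-1/2}\sum_{Q<q\le2Q}|\varphi_{2^{-q}}*f(x)|\to0\quad\text{a.e. as }Q\to\infty.\tag{5.3}$$

Every real integrable function is a linear combination of two positive densities. So (5.3) holds for all real $f\in L^1$.

Choose $Q_1,Q_2,\dots$ with $Q_{s+1}\ge2Q_s$ and $\sum_s\rho_{Q_s}^{-2}<\infty$, and put $\sigma_s=\rho_{Q_s}^{-1}Q_s^{-1/2}$. For independent symmetric random signs $\xi_q$, let

$$f(x)=1\{-1\le x\le2\}\sum_s\sigma_s\sum_{Q_s<q\le2Q_s}\xi_q\cos(2\pi2^qx).$$

The series converges in $L^2[-1,2]$ for every choice of signs, so $f\in L^1$. Put $\kappa=(1-\hat k(2\pi))/(2\pi)>0$. Since $\hat\varphi(t)=(\hat k(t)-1)/(it)$, for $x\in[0,1]$ and $Q_s<q\le2Q_s$ we have

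$$\varphi_{2^{-q}}*f(x)=-\xi_q\kappa\sigma_s\sin(2\pi2^qx)+(\text{a term independent of }\xi_q).$$

Let $x$ be uniform on $[0,1]$ and independent of the signs. The sine has modulus at least $1/2$ with probability $2/3$. Hence the event $|\varphi_{2^{-q}}*f(x)|\ge\kappa\sigma_s/2$ has probability at least $1/3$.

Let $Z_s$ be the proportion of $q\in(Q_s,2Q_s]$ for which this event occurs. Then $0\le Z_s\le1$ and $EZ_s\ge1/3$. But for $Q=Q_s$ the expression in (5.3) is at least $\kappa Z_s/2$, so $Z_s\to0$ almost surely. This contradicts the dominated convergence theorem. □

REMARK 5.2. For bounded densities, Theorem 5.2 of [12] requires $H_n=o(n^{1/2})$. At almost every point, part (i) permits $H_n/n^{1/2}\to\infty$, with no assumption on $F$. For example, take

$$h_j=\frac{2^{p/2}(\log p)^{-1/2}}{2^{3p/4}+j-2^p}\qquad(2^p<j\le2^{p+1},\ p\ge2).$$

At most $2^{p/2}(\log p)^{-1/2}/\delta$ bandwidths of the $p$th block are $\ge\delta$, so the condition in (i) holds. On the other hand, $H_n$ has the exact order $n^{1/2}(\log n)(\log\log n)^{-1/2}$.

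## References

[1] Azzalini, A.: A note on the estimation of a distribution function and quantiles by a kernel method, *Biometrika*, **68** (1981), 326–328.

[2] Calderón, A. P. and Zygmund, A.: On the existence of certain singular integrals, *Acta Math.*, **88** (1952), 85–139.

[3] Chacón, J. E., Monfort, P. and Tenreiro, C.: Fourier methods for smooth distribution function estimation, *Statist. Probab. Lett.*, **84** (2014), 223–230.

[4] Chacón, J. E. and Rodríguez-Casal, A.: A note on the universal consistency of the kernel distribution function estimator, *Statist. Probab. Lett.*, **80** (2010), 1414–1419.

[5] Chang, S.-Y. A., Wilson, J. M. and Wolff, T. H.: Some weighted norm inequalities concerning the Schrödinger operators, *Comment. Math. Helv.*, **60** (1985), 217–246.

[6] Coifman, R. R., Jones, P. W. and Semmes, S.: Two elementary proofs of the $L^2$ boundedness of Cauchy integrals on Lipschitz curves, *J. Amer. Math. Soc.*, **2** (1989), 553–564.

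[7] Duoandikoetxea, J. and Rubio de Francia, J. L.: Maximal and singular integral operators via Fourier transform estimates, *Invent. Math.*, **84** (1986), 541–561.

[8] Falk, M.: Relative efficiency and deficiency of kernel type estimators of smooth distribution functions, *Statist. Neerlandica*, **37** (1983), 73–83.

[9] Giné, E. and Nickl, R.: An exponential inequality for the distribution function of the kernel density estimator, with applications to adaptive estimation, *Probab. Theory Related Fields*, **143** (2009), 569–596.

[10] Grafakos, L., Honzík, P. and Seeger, A.: On maximal functions for Mikhlin–Hörmander multipliers, *Adv. Math.*, **204** (2006), 363–378.

[11] Hall, P. and Patil, P.: On the efficiency of on-line density estimators, *IEEE Trans. Inform. Theory*, **40** (1994), 1504–1512.

[12] Isogai, E. and Hirose, K.: Nonparametric recursive kernel estimators of distribution functions, *Bull. Inform. Cybernet.*, **26** (1994), 87–99.

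[13] Mokkadem, A., Pelletier, M. and Slaoui, Y.: The stochastic approximation method for the estimation of a multivariate probability density, *J. Statist. Plann. Inference*, **139** (2009), 2459–2478.

[14] Nadaraya, E. A.: Some new estimates for distribution functions, *Theory Probab. Appl.*, **9** (1964), 497–500.

[15] Reiss, R. D.: Nonparametric estimation of smooth distribution functions, *Scand. J. Statist.*, **8** (1981), 116–119.

[16] Rudin, W.: *Real and Complex Analysis*, 3rd ed., McGraw-Hill, New York, 1987.

[17] Slaoui, Y.: The stochastic approximation method for estimation of a distribution function, *Math. Methods Statist.*, **23** (2014), 306–325.

[18] Slaoui, Y.: Large and moderate deviation principles for nonparametric recursive kernel distribution estimators defined by stochastic approximation method, *Opuscula Math.*, **39** (2019), 733–746.
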